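# DMC4ML Revisited: Short Proofs and Two Corrected Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding et al. gave formulas for the data movement complexity of transformers, spatial convolution and the FFT. This paper analyzes the same algorithms with one elementary lemma and one recurrence. As in their work, execution is sequential, the cache is LRU, and cold misses are free.

We prove their convolution theorem, $2\sqrt2\,k^3hw+k^{3/2}hw^{3/2}$, for a kernel side $k\to\infty$ that is small relative to the image sides $h,w$. We also give explicit bounds for all sizes. The other two formulas need correction. For the recursive FFT with fresh temporaries and a just-written input, the coefficient of $n^{3/2}\sqrt{\log_2 n}$ is $(33+17\sqrt2)/14\approx4.07$, outside the stated range of 6.4 to 6.5. For wide decoder layers with naive matrix products, we find a factor missing from the transformer formula.

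## 1 Introduction

Much of the cost of a learning workload comes from moving data. *Data movement complexity* (DMC) expresses this cost as a formula whose leading constant is meant to guide the choice of algorithm [3, 11]. That constant should therefore be easy to verify.

The DMC4ML paper of Ding et al. [2] has one principal theorem for each of three algorithms. Its method is to sort reuses into types and then find the frequency and distance of each type. Convolution takes three lemmas. The FFT takes five, and part of that derivation is omitted.

Most of this counting can be avoided. If a loop sweeps over about $x$ data repeatedly, in nearly the same order, each repetition costs about $x^{3/2}$. Convolution consists of two such loops, and its cost is

$$hw\,(2k^2)^{3/2}+h\,(kw)^{3/2}.$$

For the FFT, we treat the roots of unity as arguments of each call, so no root has to be followed through the recursion tree.

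Our contributions are:

- **Convolution.** We prove the theorem of [2], for square and rectangular images, by applying one lemma twice. The limit is the one implicit in [2]: $k\to\infty$ with $k=o(\min(h,w))$. We also settle fixed $k$.
- **FFT.** One recurrence gives the exact leading constant for the algorithm of [2], with error $O(n^{3/2})$. The published order of growth holds, but the published range for the constant is false.
- **Transformer.** The same lemma gives the cost of $N$ decoder layers with naive products, for $l\to\infty$ tokens, model dimension $d$, $H$ heads and feed-forward width $f$, where $l,H=o(d)$ and $f=O(d)$. In this regime, the published formula $2Nld^3$ holds exactly when $H\to\infty$ and $f=o(d)$.

For the last two algorithms we thus prove corrected statements in place of the published ones. No proof relies on a lemma of [2]. We do not treat grouped query attention or the variants of convolution.

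## 2 Background

A *trace* is a sequence of memory accesses. An access is a *reuse* if its datum has been accessed before. Its *span* runs from just after the previous access to that datum through the reuse itself.

**Definition 1 (Data Movement Complexity [3, 11]).** The *distance* of a reuse is the number of distinct data in its span, that is, its LRU stack distance [8]. A reuse costs the square root of its distance. The DMC $D(X)$ of a trace $X$ is the total cost of its reuses.

First accesses are free. Reads and writes are treated alike, and scalars such as loop indices and running sums stay in registers. We write $f\sim g$ for $f/g\to1$, $\log$ for $\log_2$, and $x_+$ for $\max(x,0)$. Errors in distances are controlled by

$$|\sqrt x-\sqrt y|\le\sqrt{|x-y|}.\tag{1}$$

## 3 Data Movement Complexity Analyses

We begin with a lemma on sweeps and then take the three algorithms in turn. Each result is stated after its proof.

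### 3.1 Sweeps

Cut a trace into blocks $X_1,\dots,X_p$, and suppose that the blocks containing any given datum are consecutive. A reuse within a block costs the same as when the block runs alone. The other reuses *cross* a boundary. There is exactly one for each datum shared by $X_t$ and $X_{t+1}$.

Call two such shared data *in step* if one of them, say $u$, has all its accesses before all those of the other, $v$, in $X_t$ and again in $X_{t+1}$. Their last accesses before the boundary and first accesses after it then come in the order

$$u\ \dots\ v\ \ \big|\ \ u\ \dots\ v .$$

So each lies in the span of the other's crossing reuse.

If at least $a$ data are each in step with at least $a$ others, the boundary therefore has at least $a$ crossing reuses of distance at least $a$. If the two blocks together touch at most $b$ data, it has at most $b$ crossing reuses, each of distance at most $b$. Summing over the boundaries proves the lemma.

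**Lemma 1 (Sweep).** *Let $X=X_1\cdots X_p$, where each datum occurs in consecutive blocks. Suppose that every two adjacent blocks touch at most $b$ data, at least $a$ of which are each in step with at least $a$ others. Then*

$$(p-1)\,a^{3/2}\ \le\ D(X)-\sum_t D(X_t)\ \le\ (p-1)\,b^{3/2}.$$

### 3.2 Transformer

***Algorithm setup.*** We analyze the $N$ decoder layers, which are the source of the leading term in [2]. The embedding and output stages are not counted. Each layer has two attention blocks and a feed-forward block.

An attention block multiplies $l$-row activation matrices by $3H$ weight matrices of shape $d\times(d/H)$ and one of shape $d\times d$. The feed-forward block uses weights of shapes $d\times f$ and $f\times d$. Call these $6H+4$ multiplications the *weight products*. Each has its own weights and is computed row by row, with one dot product per output entry. The rest of a layer (scores, softmax, averaging of values, activations, residuals and normalization) makes $O(l^2d+lf)$ accesses.

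All layers use the same working arrays, and the heads share one $l\times l$ score array. We assume $l\to\infty$, $l,H=o(d)$ and $f=O(d)$. A layer then touches $O(d^2)$ data.

***Weight products.*** Cut a product with an $r\times s$ weight matrix into its $l$ output rows. Any two weights are in step, so Lemma 1 applies with $a=rs-1$ and $b=rs+2r+2s$. Since $r,s=O(d)$, both $a^{3/2}$ and $b^{3/2}$ equal $(rs)^{3/2}+O(d^2)$. Within a block only the input row is reused, fewer than $rs$ times and at distance $O(r)$. The product therefore costs

$$(l-1)(rs)^{3/2}+O(ld^2+lsd^{3/2}).$$

The values of $s$ in a layer sum to $O(d)$, so its weight products cost

$$2(l-1)\Big(d^3+3H\,(d^2/H)^{3/2}+(df)^{3/2}\Big)+O(Hld^2+ld^{5/2}).$$

***Other reuses.*** Any other reuse either occurs outside the weight products or is a product's first access to an activation. There are $O(l^2d+Hld)$ of these per layer. Each span lies within two consecutive layers, so each costs $O(d)$. This contribution and the errors above are $o(ld^3)$ per layer.

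**Theorem 1 (Decoder Layers).** *For the implementation above, with $l\to\infty$, $l,H=o(d)$ and $f=O(d)$,*

$$D_{\rm layers}\sim 2Nld^3\Big(1+\frac3{\sqrt H}+\Big(\frac fd\Big)^{3/2}\Big).$$

*In this regime, $D_{\rm layers}\sim2Nld^3$ if and only if $H\to\infty$ and $f=o(d)$.*

### 3.3 Spatial Convolution

***Algorithm setup.*** The image $I$ has $h$ rows and $w$ columns, and the kernel $K$ is $k\times k$.

```
for i = 0, ..., h-k                  // one strip
    for j = 0, ..., w-k              // one window
        sum = 0
        for y = 0, ..., k-1
            for x = 0, ..., k-1
                sum += K[y][x] * I[i+y][j+x]
        R[i][j] = sum
```

Each datum occurs in consecutive strips and, within a strip, in consecutive windows. A single window contains no reuse.

***Windows in a strip.*** Two adjacent windows touch $k^2$ kernel entries, $k(k+1)$ pixels and two outputs. For each value of $y$, they share $k$ kernel entries and $k-1$ pixels. Shared data with different values of $y$ are in step. So Lemma 1 applies to each of the $h-k+1$ strips, cut into its $w-k+1$ windows, with

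$$a_1=(k-1)(2k-1),\qquad b_1=2k^2+k+2.$$

***Strips in the image.*** Two adjacent strips touch $k^2$ kernel entries, $(k+1)w$ pixels and at most $2w$ outputs. They share $k-1$ pixels in every column. Two shared pixels at least $k$ columns apart are in step, because the window leaves one before it reaches the other. So Lemma 1 applies to the whole trace, cut into strips, with

$$a_2=(k-1)(w-2k+1)_+,\qquad b_2=(k+3)w+k^2.$$

Add the two estimates. When $k\to\infty$ and $k=o(w)$, we have $a_1\sim b_1\sim2k^2$ and $a_2\sim b_2\sim kw$. This completes the proof.

**Theorem 2 (Convolution).** *Let $G(x,y)=(h-k+1)(w-k)\,x^{3/2}+(h-k)\,y^{3/2}$. For all $1\le k\le\min(h,w)$,*

$$G(a_1,a_2)\le D_{\rm conv}(h,w,k)\le G(b_1,b_2).$$

*In particular, if $k\to\infty$ and $k=o(\min(h,w))$, then*

$$D_{\rm conv}(h,w,k)\sim2\sqrt2\,k^3hw+k^{3/2}hw^{3/2}.$$

*For an $n\times n$ image this is $2\sqrt2\,k^3n^2+k^{3/2}n^{5/2}$.*

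Both terms are obtained with their constants, whichever one dominates. The bounds also hold if writes to $R$ are ignored, as they are in the convolution lemmas of [2].

### 3.4 FFT

***Algorithm setup.*** Let $n$ be a power of two. A global table holds the roots $\omega[t]=e^{2\pi it}$. A call on an array of size $m$ runs as follows.

```
FFT(A):
    if m = 1, return A
 1  copy the even-indexed entries of A to a fresh array A0
 2  Y0 = FFT(A0)
 3  copy the odd-indexed entries of A to a fresh array A1
 4  Y1 = FFT(A1)
 5  for j = 0, ..., m/2-1            // Y is a fresh array
        Y[j]     = Y0[j] + ω[j/m] * Y1[j]
        Y[j+m/2] = Y0[j] - ω[j/m] * Y1[j]
    return Y
```

A call of size $m\ge2$ has $m$ inputs and uses $m/2$ roots. We call these its *arguments*. It also touches $2m$ fresh cells on each of $\log m$ levels. The total is $2m\log m+\frac32m$ data, which agrees with the data size in [2].

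Ding et al. charge the top call for reading its input, but do not charge the first read of a root. Accordingly, let $D_{\rm FFT}(n)$ be the DMC of writing the input once and then running the algorithm. Put $\varphi(m)=m^{3/2}\sqrt{\log m}$.

The recurrence is simplest for a slightly different quantity. Let $T(m)$ be the cost of a call of size $m$, run alone, when *the first access to each argument is charged as a reuse whose span begins at the start of the call*. Fix $m\ge4$.

***Accesses in the children.*** These cost what they cost in $T(m/2)$, except that the first access to each of a child's arguments now has a longer span. That span begins:

- in line 1 or line 3, for an input of the child;
- at the start of the parent, for a root in the first child;
- in the first child's final loop, for a root in the second child, since that loop reads all the children's roots.

In each case the span gains only $O(m)$ accesses. There are $O(m)$ arguments, so by (1) the children cost $2T(m/2)+O(m^{3/2})$.

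***Accesses in the parent.*** The writes in lines 1, 3 and 5 are free. A repeated read within one iteration of line 5 costs $O(1)$. Every other read has a span made of $c$ complete child calls and $O(m)$ further accesses:

| Datum read | Number | Span begins | $c$ |
|---|---|---|---|
| even-indexed input | $m/2$ | at the start of the call | 0 |
| $Y_1[j]$, or a root with $j$ even | $3m/4$ | in the second child's final loop | 0 |
| odd-indexed input | $m/2$ | at the start of the call | 1 |
| $Y_0[j]$ | $m/2$ | in the first child's final loop | 1 |
| root with $j$ odd | $m/4$ | at the start of the call | 2 |

Each child touches $m\log m+O(m)$ data, and the two children share only roots. By (1), each of these reads costs $\sqrt{c\,m\log m}+O(\sqrt m)$. There are $m$ reads with $c=1$ and $m/4$ with $c=2$, which gives the recurrence.

**Lemma 2 (FFT Recurrence).** *For powers of two $m\ge4$,*

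$$T(m)=2T(m/2)+\Big(1+\frac{\sqrt2}4\Big)\varphi(m)+O(m^{3/2}).$$

***Summing the levels.*** Let $L=\log n$. Since $0\le\sqrt L-\sqrt{L-i}\le\sqrt i$, every fixed $0<\rho<1$ satisfies

$$\sum_{i=0}^{L-2}\rho^i\sqrt{L-i}=\frac{\sqrt L}{1-\rho}+O(1).\tag{2}$$

Unroll Lemma 2 down to $T(2)=O(1)$. We have $2^i\varphi(n/2^i)=n^{3/2}\,2^{-i/2}\sqrt{L-i}$, and the errors form a geometric series. Equation (2) with $\rho=2^{-1/2}$ gives

$$T(n)=\Big(1+\frac{\sqrt2}4\Big)(2+\sqrt2)\,\varphi(n)+O(n^{3/2})=\frac{5+3\sqrt2}2\,\varphi(n)+O(n^{3/2}).\tag{3}$$

***First accesses.*** Two adjustments turn $T(n)$ into $D_{\rm FFT}(n)$. First, writing the input lengthens $n$ spans by at most $n$ accesses each, which adds $O(n^{3/2})$.

Second, we remove the charge for the first read of each root. For $m=4,8,\dots,n$, the $m/4$ roots $\omega[j/m]$ with $j$ odd are first read in line 5 of the leftmost call of size $m$. Only line 1 of each ancestor precedes that call, for a total of $O(n)$ accesses. So $T(n)$ charges each such read $\sqrt{2m\log m}+O(\sqrt n)$. The remaining root, $\omega[0]$, is charged $O(\sqrt n)$. By (2) with $\rho=2^{-3/2}$, these charges total

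$$\frac{\sqrt2}4\sum_{m=4,8,\dots,n}\varphi(m)+O(n^{3/2})=\frac{1+2\sqrt2}7\,\varphi(n)+O(n^{3/2}).$$

Subtracting this from (3) proves the theorem.

**Theorem 3 (FFT).** *For the algorithm above, with $n$ a power of two, the input written just before the call, and the first read of each root free,*

$$D_{\rm FFT}(n)=\frac{33+17\sqrt2}{14}\,n^{3/2}\sqrt{\log_2 n}+O(n^{3/2}).$$

### 3.5 Discussion

#### 3.5.1 Small Kernels

The bounds of Theorem 2 show that the convolution formula is correct within absolute constant factors whenever $2\le k\le\min(h,w)/3$. Its exact coefficients, however, require $k\to\infty$.

To see this, fix $k\ge2$ and let $h,w\to\infty$. Reuses within strips cost $O(hw)$, and kernel reuses between strips cost $O(h\sqrt w)$. There remain $(h-k)(k-1)w$ pixel reuses between strips. For a pixel in column $c$, the span begins in a window within $k$ columns of $c$ and ends in such a window of the next strip. Up to $O(1)$ data, it therefore contains $k$ pixels and one output per column. Hence

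$$D_{\rm conv}(h,w,k)\sim(k-1)\sqrt{k+1}\;hw^{3/2}.$$

If outputs are ignored, the coefficient is $(k-1)\sqrt k$, as in the column-wise lemma of [2]. The coefficient $k^{3/2}$ in their theorem is the large-$k$ form of both.

#### 3.5.2 The Published FFT Constant

Ding et al. place the coefficient of $n^{3/2}\sqrt{\log n}$ between 6.4 and 6.5. In base 2, which their lemmas use, Theorem 3 proves their upper bound and refutes their lower bound.

Their own decomposition gives a second check. Their divide and conquer sums are each asymptotic to $(1+\frac{\sqrt2}2)\varphi(n)$. A call of size $m$ passes $m/4$ roots from its first child to its second, at distances no greater than the data size of the whole call. Summed over all calls, these reuses contribute at most $\frac{1+\sqrt2}2$ to the coefficient. Root reuses from child to parent cost only $O(n^{3/2})$ in total. The coefficient is therefore below 4.63.

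The following table shows the effect of other conventions for the logarithm and for first reads. Its first row is (3), and its second is Theorem 3. Its third also removes the $\frac12\varphi(n)+O(n^{3/2})$ paid for reading the original input. No entry lies in $[6.4,6.5]$.

| First reads charged | Base 2 | Base $e$ | Base 10 |
|---|---|---|---|
| input and roots | 4.621 | 5.551 | 8.423 |
| input only | 4.074 | 4.894 | 7.426 |
| neither | 3.574 | 4.293 | 6.515 |

#### 3.5.3 The Published Transformer Constant

The formula $2Nld^3$ accounts for the output projections of the attention blocks. The head projections and the feed-forward products can be of the same order. With the common choice $f=4d$, Theorem 1 gives more than nine times the published cost.

## 4 Related Work

Hong and Kung [7] measured data movement for a given fast-memory size. Frigo et al. [5] analyzed recursive algorithms, including an FFT, through recurrences for their cache misses. Aggarwal et al. [1] let the cost of an access grow with its address and obtained tight orders of growth for the FFT and matrix multiplication.

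Ding and Smith [3] proposed the square-root cost used here. Smith et al. [11] applied it to matrix multiplication, including the naive square case of the product in Section 3.2. The closest work is that of Ding et al. [2], from which we take the algorithms and the target formulas. Measuring a completed FFT call by its data size is also their idea, as is the observation that odd-indexed inputs and the first child's outputs wait for a whole call.

Splitting a trace into blocks and separating local from crossing reuses is a known device, used for example in the parallel reuse-distance algorithm of Niu et al. [9]. Escalona et al. [4] related the reuse distances of a second traversal to the inversions of its permutation. Our pairs in step correspond to their non-inversions. Lemma 1 applies this observation to blocks that repeat data and overlap only partly.

Gysi et al. [6] computed stack distances of affine loops by symbolic counting. AutoLALA [12] derives DMC formulas for such loops, including convolutions, by counting integer points in polyhedra. It is far more general than Lemma 1, but it relies on Barvinok counting and does not cover recursive programs. Zhu et al. [10] give first accesses *imaginary reuses* by repeating a program indefinitely. Our quantity $T(m)$ is similar in spirit, but begins each artificial span at the start of a call so that the recurrence closes.

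## 5 Summary

The convolution theorem of DMC4ML follows from two applications of a lemma about data visited in the same order twice. The same lemma gives the cost of wide decoder layers with naive products, and shows when the published transformer formula applies. For the recursive FFT with fresh temporaries, one recurrence replaces the classification of root reuses. It confirms the published order of growth and corrects the constant.

## References

[1] A. Aggarwal, B. Alpern, A. K. Chandra and M. Snir. A model for hierarchical memory. *STOC*, 1987.

[2] C. Ding, C. Kanan, D. McKellips, T. Ozawa, A. Shahmirza and W. Smith. DMC4ML: Data movement complexity for machine learning. arXiv:2312.14441, 2023.

[3] C. Ding and W. Smith. Memory access complexity: A position paper. *MEMSYS*, 2021.

[4] G. Escalona, D. McKellips and C. Ding. Symmetric locality: Definition and initial results. arXiv:2407.19291, 2024.

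[5] M. Frigo, C. E. Leiserson, H. Prokop and S. Ramachandran. Cache-oblivious algorithms. *FOCS*, 1999.

[6] T. Gysi, T. Grosser, L. Brandner and T. Hoefler. A fast analytical model of fully associative caches. *PLDI*, 2019. arXiv:2001.01653.

[7] J.-W. Hong and H. T. Kung. I/O complexity: The red-blue pebble game. *STOC*, 1981.

[8] R. L. Mattson, J. Gecsei, D. R. Slutz and I. L. Traiger. Evaluation techniques for storage hierarchies. *IBM Systems Journal* 9(2):78–117, 1970.

[9] Q. Niu, J. Dinan, Q. Lu and P. Sadayappan. PARDA: A fast parallel reuse distance analysis algorithm. *IPDPS*, 2012.

[10] Y. Zhu, Y. Pan, C. Ding and Y. Wu. Fully symbolic analysis of loop locality: Using imaginary reuse to infer real performance. arXiv:2603.10196, 2026.

[11] W. Smith, A. Goldfarb and C. Ding. Beyond time complexity: Data movement complexity analysis for matrix multiplication. *ICS*, 2022. arXiv:2203.02536.

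[12] Y. Zhu, Y. Pan, Y. Wu and C. Ding. AutoLALA: Automatic loop algebraic locality analysis for AI and HPC kernels. arXiv:2604.05066, 2026.
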